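\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\RR}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\pn}[1]{N^{\rm prox}_{#1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\overline x}
\newcommand{\oy}{\overline y}
\newcommand{\oth}{\overline\theta}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\reli}{ri}
\DeclareMathOperator{\Fix}{Fix}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Direct Proof of Linear Convergence\\ of the Douglas--Rachford Method}
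\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short, self-contained proof of Phan's theorem that the
Douglas--Rachford method for two superregular sets converges $R$-linearly near
a point of strongly regular intersection. The proof needs no error bound: we
show that an explicit quadratic function of the two normal vectors computed in
an iteration contracts at every step. The resulting rate depends only on the
angle between the normal cones. The affine-hull version of the theorem and the
global version for convex sets follow.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 49M27, 65K10; Secondary 49J52, 65K05, 90C26.}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Our standing assumption is that
\begin{equation}
\boxed{\ \text{$A$ and $B$ are nonempty closed subsets of a Euclidean space $X$, \ $\dim X<\infty$.}\ }
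\end{equation}
We seek a point of $A\cap B$, using only nearest points of the individual sets.
Write $d_A(x):=\min_{a\in A}\|x-a\|$ for the \emph{distance} to $A$ and
$P_Ax:=\menge{a\in A}{\|x-a\|=d_A(x)}$ for the \emph{projector} onto $A$. The
\emph{Douglas--Rachford method (DR)} \cite{DR56,LM79} iterates the set-valued
operator
\begin{equation}\label{e:T}
Tx:=\menge{x-a+b}{a\in P_Ax,\ b\in P_B(2a-x)}.
\end{equation}
A \emph{DR sequence} is any sequence $(x_n)_\nnn$ with $x_{n+1}\in Tx_n$ for
all $n$. It converges to $\ox$ with \emph{$R$-linear rate} $\kappa\in[0,1)$ if
$\|x_n-\ox\|\leq C\kappa^n$ for some $C\geq0$ and all $n$.

Hesse and Luke \cite{HL13} proved local $R$-linear convergence for a
superregular set and an affine subspace that form a strongly regular system
(the definitions are in Section~\ref{s:pre}). Phan \cite{Phan16} removed the
assumption that one of the sets is affine. We reprove his three main results,
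\cite[Theorems~4.3, 4.7 and 4.14]{Phan16}, under the same hypotheses:
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} If both sets are superregular and $\{A,B\}$ is strongly regular
at $w\in A\cap B$, then all DR sequences that start near $w$ converge
$R$-linearly to points of $A\cap B$ (Theorem~\ref{t:1}).
\item\label{R2} With affine-hull regularity in place of strong regularity, they
converge $R$-linearly to fixed points $\ox$ of $T$, and $P_A\ox=P_B\ox$ is a
single point of $A\cap B$ (Theorem~\ref{t:2}).
\item\label{R3} For convex sets whose relative interiors meet, the conclusion
of \ref{R2} holds from every starting point (Theorem~\ref{t:3}).
\end{enumerate}

The proof of \ref{R1} in \cite{Phan16} follows the scheme of \cite{HL13}. It
begins by quoting Kruger's theorem \cite[Theorem~1]{Kru06} that strong
regularity implies the error bound, or \emph{linear regularity},
\begin{equation}\label{e:lin}
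d_{A\cap B}(x)\leq\mu\max\{d_A(x),d_B(x)\}\quad\text{for all $x$ near $w$}.
\end{equation}
From \eqref{e:lin} it bounds the step length below by a multiple of
$d_{A\cap B}(x)$. Separately, it uses estimates for the two reflectors to show
that $T$ is almost firmly nonexpansive with respect to $A\cap B$. These two
facts make $d_{A\cap B}(x_n)$ decrease geometrically, and a Fej\'er-type
argument gives convergence. The later treatments known to us
\cite{BNP15,DP18,DP19,LTT18,Thao18} refine or generalize this scheme, and each
relies on \eqref{e:lin} or on metric subregularity.

Our proof uses neither \eqref{e:lin} nor the reflector estimates, and never
projects onto $A\cap B$. It applies the definition of superregularity to two
consecutive iterations and completes a square (Lemma~\ref{l:key}). We comment on
what this gives and on what is borrowed.
\begin{enumerate}
\item Every $\kappa\in\big(\frac{3+\oth}{4},1\big)$ is a valid rate, where
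$\oth<1$ measures the angle between the normal cones. This is smaller than the
rate in \cite[Remark~4.4]{Phan16} once $\kappa$ is near the left endpoint,
whatever the value of $\mu$ (Remark~\ref{r:rate}).
\item For superregular sets, \eqref{e:lin} becomes a consequence of the proof
(Remark~\ref{r:lin}).
\item The plan of comparing consecutive steps and summing a geometric series is
that of Lewis, Luke and Malick \cite[Section~5]{LLM09} for alternating
projections. For DR, consecutive steps can have equal length
(Example~\ref{ex:flat}), so we add a cross term to the squared step length.
\item Adding a cross term is a familiar device in hypocoercivity \cite{Vil09}
and in the Lyapunov analysis of first-order methods \cite{UBTG}. Lyapunov
functions for DR on particular nonconvex sets appear in \cite{DT19,GR}. We have
not found the function of Lemma~\ref{l:key} in the literature.
\item Lemma~\ref{l:angle} is standard. The affine reduction in
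Lemma~\ref{l:aff}, and the route from \ref{R1} to \ref{R2} and \ref{R3}, are
due to Phan. We prove all of these, so that only textbook properties of convex
sets are taken for granted.
\end{enumerate}

Section~\ref{s:pre} collects the definitions and Section~\ref{s:aff} gives the
affine reduction. The three theorems are proved in Section~\ref{s:main}, and
Section~\ref{s:rem} discusses the method and the rate. The proof of \ref{R1}
uses only Sections~\ref{s:pre} and~\ref{ss:strong}.

\medskip\noindent{\bf Notation:} $\ball_\delta(w)$ is the closed ball of radius
$\delta$ about $w$, and $\ball:=\ball_1(0)$. The symbols $\aff$ and $\reli$
stand for affine hull and relative interior, and
$\Fix T:=\menge{x\in X}{x\in Tx}$. We identify a singleton with its element.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary results}\label{s:pre}

\subsection{Normal cones and regularity}

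The \emph{proximal normal cone} to $A$ at $a\in A$ is
$\pn{A}(a):=\menge{t(x-a)}{t\geq0,\ a\in P_Ax}$. The \emph{limiting normal
cone} $N_A(w)$ consists of all limits of vectors $u_k\in\pn{A}(a_k)$ with
$a_k\in A$ and $a_k\to w$. It is a closed cone. For an affine subspace
$L\supseteq A$, we put $N_A^L(w):=N_A(w)\cap(L-w)$.

\begin{definition}[superregularity \cite{LLM09}]
Let $\ve\geq0$ and $\delta>0$. The set $A$ is \emph{$(\ve,\delta)$-regular} at
$w\in A$ if
\begin{equation}\label{e:sreg}
a,a'\in A\cap\ball_\delta(w),\quad u\in\pn{A}(a)
\quad\Longrightarrow\quad
\scal{u}{a'-a}\leq\ve\|u\|\,\|a'-a\|.
\end{equation}
It is \emph{superregular} at $w$ if each $\ve>0$ admits such a $\delta$.
\end{definition}

\begin{definition}[regularity of systems \cite{Phan16}]
Let $w\in A\cap B$ and $L:=\aff(A\cup B)$. The system $\{A,B\}$ is
\emph{strongly regular} at $w$ if $N_A(w)\cap(-N_B(w))=\{0\}$, and
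\emph{affine-hull regular} at $w$ if $N^L_A(w)\cap(-N^L_B(w))=\{0\}$.
\end{definition}

For closed cones $N_1$ and $N_2$, set
\begin{equation}
\oth(N_1,N_2):=\max\menge{-\scal{u}{v}}{u\in N_1\cap\ball,\ v\in N_2\cap\ball}\in[0,1].
\end{equation}
The value $1$ is attained only by unit vectors $u=-v$. Hence $\oth(N_1,N_2)<1$
exactly when $N_1\cap(-N_2)=\{0\}$. The next lemma is the usual compactness
argument; compare \cite[Section~5]{LLM09} and \cite[Lemma~4.1]{Phan16}.

\begin{lemma}\label{l:angle}
Let $w\in A\cap B$ and $\oth:=\oth(N_A(w),N_B(w))<\theta<1$. Then, for all
sufficiently small $\delta>0$,
\begin{equation}\label{e:angle}
\left.\begin{aligned}
&a\in A\cap\ball_\delta(w),\ u\in\pn{A}(a),\\
&b\in B\cap\ball_\delta(w),\ v\in\pn{B}(b)
\end{aligned}\right\}
\ \Longrightarrow\
\|u+v\|^2\geq(1-\theta)\big(\|u\|^2+\|v\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are proximal normals $u_k$ to $A$ and $v_k$ to $B$, at points
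tending to $w$, which after scaling satisfy $\|u_k\|^2+\|v_k\|^2=1$ and
$-2\scal{u_k}{v_k}>\theta$. A cluster point $(u,v)$ lies in
$N_A(w)\times N_B(w)$, so
$\theta\leq-2\scal{u}{v}\leq2\oth\|u\|\,\|v\|\leq\oth$, which is false.
\end{proof}

\subsection{The normal vectors of a DR step}

A \emph{DR step} from $x$ is a choice of $a\in P_Ax$ and $b\in P_B(2a-x)$. It
leads to $x_+:=x-a+b$. We attach to it the vectors
\begin{equation}\label{e:uvs}
u:=x-a\in\pn{A}(a),\qquad v:=2a-x-b\in\pn{B}(b),\qquad s:=u+v=x-x_+.
\end{equation}
By these definitions,
\begin{equation}\label{e:pos}
x=a+u=b+2u+v\qquad\text{and}\qquad x_+=a-v=b+u.
\end{equation}
If $w\in A\cap B$ and $\rho:=\|x-w\|$, then, since $a$ and $b$ are nearest
points,
\begin{equation}\label{e:near}
\|u\|\leq\rho,\qquad \|v\|\leq\|x-2u-w\|\leq3\rho,
\qquad\text{and so}\qquad a,b\in\ball_{6\rho}(w).
\end{equation}
Quantities belonging to a subsequent step from $x_+$ carry the subscript $+$.
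Along a DR sequence we fix, for each $n$, a step leading from $x_n$ to
$x_{n+1}$, and give its quantities the subscript~$n$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Affine reduction}\label{s:aff}

The following observation of Phan \cite[Theorem~3.3]{Phan16} is needed only for
\ref{R2} and \ref{R3}.

\begin{lemma}\label{l:aff}
Let $L:=\aff(A\cup B)$, let $(x_n)_\nnn$ be a DR sequence, and put
$h:=x_0-P_Lx_0$. Then $y_n:=x_n-h$ defines a DR sequence in $L$, and
$y_n=P_Lx_n$. Moreover, if $\oy\in A\cap B$, then $\ox:=\oy+h$ belongs to
$\Fix T$ and $P_A\ox=P_B\ox=\oy$.
\end{lemma}

\begin{proof}
For $y,c\in L$ we have $\|y\pm h-c\|^2=\|y-c\|^2+\|h\|^2$. Hence
$P_A(y\pm h)=P_Ay$ and $P_B(y\pm h)=P_By$ for all $y\in L$. Since $2a-y\in L$
whenever $a\in A$, formula \eqref{e:T} gives $T(y+h)=Ty+h$ and $Ty\subseteq L$.
The claims about $y_n$ follow by induction, and those about $\ox$ by taking
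$y=\oy$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}\label{s:main}

We prove \ref{R1}, \ref{R2} and \ref{R3} in this order.

\subsection{DR under strong regularity}\label{ss:strong}

Given $\theta\in[0,1)$, define
\begin{equation}\label{e:const}
\lambda:=\frac{1-\theta}{2(1+\theta)}\in\big(0,\tfrac12\big]
\qquad\text{and}\qquad
\kappa_0:=\frac{1+\lambda}{1+2\lambda}=\frac{3+\theta}{4}.
\end{equation}
With $u,v,s$ as in \eqref{e:uvs}, the \emph{energy} of a DR step is
\begin{equation}\label{e:E}
E:=\|s+z\|^2+\|z\|^2,\qquad\text{where}\quad z:=\lambda(u-v).
\end{equation}
Writing $s=(s+z)-z$ shows that $\|s\|^2\leq2E$.

\begin{lemma}[the energy contracts]\label{l:key}
Let $A$ and $B$ be $(\ve,\delta)$-regular at $w\in A\cap B$, let
\eqref{e:angle} hold with $\theta\in[0,1)$, and let $\kappa\in(0,1)$ satisfy
\begin{equation}\label{e:kappa}
\kappa_0^2+\frac{72\ve}{1-\theta}\leq\kappa^2.
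\end{equation}
Then $E_+\leq\kappa^2E$ for any two consecutive DR steps with
$x,x_+\in\ball_{\delta/6}(w)$.
\end{lemma}

\begin{proof}
By \eqref{e:near}, the points $a,b,a_+,b_+$ lie in $\ball_\delta(w)$. Put
\[
m:=\max\{\|u\|,\|v\|,\|u_+\|,\|v_+\|\}
\qquad\text{and}\qquad
\omega:=\scal{u}{v_+}-\scal{v}{u_+}.
\]
Applying \eqref{e:pos} to both steps and comparing the expressions for $x_+$,
we get
\[
a-a_+=u_++v\qquad\text{and}\qquad b-b_+=2u_++v_+-u.
\]
These vectors have norms at most $2m$ and $4m$. Substituting them gives the two
equalities below, and \eqref{e:sreg} gives the two inequalities:
\begin{subequations}\label{e:two}
\begin{align}
\|s_+\|^2-\omega&=\scal{u_+}{a-a_+}+\scal{v_+}{b-b_+}\leq6\ve m^2,\label{e:twoa}\\
\omega-\scal{s}{s_+}&=\scal{u}{a_+-a}+\scal{v}{b_+-b}\leq6\ve m^2.\label{e:twob}
\end{align}
\end{subequations}
Multiply \eqref{e:twoa} by $1+2\lambda\leq2$ and add \eqref{e:twob}. Since
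$2\lambda\omega=\scal{z}{s_+}-\scal{s}{z_+}$, the result is
\[
(1+2\lambda)\|s_+\|^2\leq\scal{s+z}{s_+-z_+}+\scal{z}{z_+}+18\ve m^2.
\]
Now multiply by $2\kappa_0\leq2$ and apply
$2\kappa_0\scal{p}{q}\leq\kappa_0^2\|p\|^2+\|q\|^2$ to both inner products:
\begin{equation}\label{e:upper}
2(1+\lambda)\|s_+\|^2\leq\kappa_0^2E+\|s_+-z_+\|^2+\|z_+\|^2+36\ve m^2.
\end{equation}

By the parallelogram law and \eqref{e:angle},
$\|u_+-v_+\|^2\leq\big(\frac{2}{1-\theta}-1\big)\|s_+\|^2=\frac1{2\lambda}\|s_+\|^2$.
Therefore
\begin{equation}\label{e:lower}
E_++\|s_+-z_+\|^2+\|z_+\|^2=2\|s_+\|^2+4\|z_+\|^2\leq2(1+\lambda)\|s_+\|^2.
\end{equation}
Together, \eqref{e:upper} and \eqref{e:lower} give
$E_+\leq\kappa_0^2E+36\ve m^2$.

Finally, \eqref{e:angle} yields
$(1-\theta)m^2\leq\max\{\|s\|^2,\|s_+\|^2\}\leq2\max\{E,E_+\}$. So
$E_+\leq\kappa^2\max\{E,E_+\}$ by \eqref{e:kappa}. As $\kappa<1$, this rules out
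$E_+>E$, and the lemma follows.
\end{proof}

\begin{theorem}[main result 1]\label{t:1}
Let $A$ and $B$ be superregular at $w\in A\cap B$, and let $\{A,B\}$ be
strongly regular at $w$, so that $\oth:=\oth(N_A(w),N_B(w))<1$. For each
$\kappa\in\big(\frac{3+\oth}{4},1\big)$ there is $r>0$ such that every DR
sequence with $x_0\in\ball_r(w)$ converges to a point $\ox\in A\cap B$, and
\begin{equation}\label{e:rate}
\forall\nnn:\quad\|x_n-\ox\|\leq\frac{12\|x_0-w\|}{1-\kappa}\,\kappa^n.
\end{equation}
\end{theorem}

\begin{proof}
Choose $\theta\in(\oth,1)$ and $\ve>0$ that satisfy \eqref{e:kappa}. By
superregularity and Lemma~\ref{l:angle}, the other hypotheses of
Lemma~\ref{l:key} hold for some $\delta>0$. Put $r:=(1-\kappa)\delta/78$ and
let $\rho:=\|x_0-w\|\leq r$. By \eqref{e:near},
\begin{equation}\label{e:E0}
\sqrt{2E_0}\leq\sqrt2\,\big(\|s_0\|+2\|z_0\|\big)\leq3\big(\|u_0\|+\|v_0\|\big)\leq12\rho.
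\end{equation}

We claim that $E_n\leq\kappa^{2n}E_0$ for all $n$. This is trivial for $n=0$.
If it holds for the indices $k\leq n$, then
$\|x_k-x_{k+1}\|\leq\sqrt{2E_k}\leq12\rho\kappa^k$ for these $k$. So $x_n$ and
$x_{n+1}$ lie within distance
$\rho+\frac{12\rho}{1-\kappa}\leq\frac{13r}{1-\kappa}=\frac{\delta}{6}$ of $w$,
and Lemma~\ref{l:key} gives the claim for $n+1$.

Thus $\|s_n\|=\|x_n-x_{n+1}\|\leq12\rho\kappa^n$ for all $n$. Summing, we see
that $(x_n)_\nnn$ has a limit $\ox$ and that \eqref{e:rate} holds. By
\eqref{e:angle}, $u_n\to0$ and $v_n\to0$. Hence $a_n\to\ox$ and $b_n\to\ox$ by
\eqref{e:pos}, and so $\ox\in A\cap B$.
\end{proof}

\subsection{DR under affine-hull regularity}

\begin{theorem}[main result 2]\label{t:2}
Let $L:=\aff(A\cup B)$, let $A$ and $B$ be superregular at $w\in A\cap B$, and
let $\{A,B\}$ be affine-hull regular at $w$, so that
$\oth:=\oth(N^L_A(w),N^L_B(w))<1$. For each
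$\kappa\in\big(\frac{3+\oth}{4},1\big)$ there is $r>0$ such that every DR
sequence with $P_Lx_0\in\ball_r(w)$ converges with $R$-linear rate $\kappa$ to
a point $\ox\in\Fix T$, and
\begin{equation}\label{e:shadow}
P_A\ox=P_B\ox=\ox-(x_0-P_Lx_0)\in A\cap B.
\end{equation}
\end{theorem}

\begin{proof}
Translate so that $w=0$, and regard the subspace $L$ as the ambient space. A
proximal normal computed in $L$ is a proximal normal in $X$ that lies in $L$.
So both sets remain superregular at $w$, and their limiting normal cones in $L$
are contained in $N_A^L(w)$ and $N_B^L(w)$. Theorem~\ref{t:1} therefore applies
in $L$ with the given $\kappa$, and supplies $r$. It shows that the sequence
$y_n=x_n-h$ of Lemma~\ref{l:aff} converges with rate $\kappa$ to some
$\oy\in A\cap B$. Then $x_n\to\ox:=\oy+h$ at the same rate, and
Lemma~\ref{l:aff} gives the other assertions.
\end{proof}

\subsection{DR for two convex sets}

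We use two textbook facts about a nonempty closed convex set $A$; see
\cite{BC11}. The projector $P_A$ is single-valued and nonexpansive, and
$\pn{A}(a)=\menge{u\in X}{\scal{u}{a'-a}\leq0\ \text{for all}\ a'\in A}$.
Passing to limits gives $N_A(a)=\pn{A}(a)$. Also, \eqref{e:sreg} holds with
$\ve=0$, so $A$ is superregular at each of its points.

\begin{theorem}[two convex sets]\label{t:3}
Let $A$ and $B$ be convex with $\reli A\cap\reli B\neq\varnothing$, and let
$L:=\aff(A\cup B)$. For every $x_0\in X$, the DR sequence converges
$R$-linearly to a point $\ox\in\Fix T$ that satisfies \eqref{e:shadow}. The
sequences $(P_Ax_n)_\nnn$ and $(P_Bx_n)_\nnn$ converge $R$-linearly to
$P_A\ox=P_B\ox$.
\end{theorem}

\begin{proof}
Translate so that $0\in\reli A\cap\reli B$; then $L$ is a subspace.

We first check the known fact \cite{BLPW13} that $\{A,B\}$ is affine-hull
regular at every $w\in A\cap B$. Let $u\in N_A(w)\cap(-N_B(w))\cap L$. Then
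$\scal{u}{a}\leq\scal{u}{w}\leq\scal{u}{b}$ for all $a\in A$ and $b\in B$.
Taking $a=b=0$ gives $\scal{u}{w}=0$. So the linear function $\scal{u}{\cdot}$
attains its maximum over $A$ and its minimum over $B$ at the relative interior
point $0$. It therefore vanishes on both sets, hence on $L$, and $u=0$.

Next, consider the steps of the DR sequence $y_n=P_Lx_n$ from
Lemma~\ref{l:aff}. By \eqref{e:pos} and $0\in A\cap B$,
\[
\scal{s_n}{y_{n+1}}=\scal{u_n}{a_n-v_n}+\scal{v_n}{b_n+u_n}
=\scal{u_n}{a_n}+\scal{v_n}{b_n}\geq0.
\]
Since $y_n=y_{n+1}+s_n$, this gives the classical inequality
$\|y_{n+1}\|^2+\|s_n\|^2\leq\|y_n\|^2$. Hence $s_n\to0$, and $(y_n)_\nnn$ has a
cluster point $y\in L$. By continuity of the projectors, the step from $y$ has
$s=0$. For this step, $w:=a=b$ lies in $A\cap B$, and
$y-w=u=-v\in N_A(w)\cap(-N_B(w))\cap L=\{0\}$.

So $w$ is a cluster point of $(P_Lx_n)_\nnn$, and Theorem~\ref{t:2} applies at
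$w$ to some tail $(x_n)_{n\geq N}$. Since $x_N-P_Lx_N=x_0-P_Lx_0$, and finitely
many terms affect only the constant $C$, the first assertion follows. The
second holds because $P_A$ and $P_B$ are nonexpansive.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Remarks and examples}\label{s:rem}

We first explain the choice of energy, and then compare the estimates with
earlier ones.

\begin{remark}[where the energy comes from]
For $\ve=0$, the inequalities \eqref{e:two} read
\[
\|s_+\|^2\leq\omega\leq\scal{s}{s_+}.
\]
Dropping $\omega$ leaves the firm nonexpansiveness of $T$ at the pair $x,x_+$.
This says that $\|s_+\|\leq\|s\|$, with equality only if $s_+=s$. The middle
term handles that case: if $s_+=s$, then
$\scal{u-v}{s}-\scal{u_+-v_+}{s_+}=2\omega=2\|s\|^2$. Thus $\scal{u-v}{s}$
decreases when a nonzero step length does not. The energy
$E=\|s\|^2+2\lambda\scal{u-v}{s}+2\|z\|^2$ contains both quantities.
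\end{remark}

\begin{example}[the step length need not contract]\label{ex:flat}
In $\RR$, let $A=(-\infty,0]$ and $B=(-\infty,-1]$. Then \eqref{e:sreg} and
\eqref{e:angle} hold at $w=-1$ with $\ve=\theta=0$ and any $\delta$. The DR
sequence from $x_0=1$ is $1,0,-1,-1,\ldots$, so $s_0=s_1=1$. In contrast,
$E_0=\frac52$ and $E_1=\frac12$.
\end{example}

\begin{remark}[linear regularity as a consequence]\label{r:lin}
We have $\|u_0\|=d_A(x_0)$ and
$\|v_0\|=d_B(x_0-2u_0)\leq d_B(x_0)+2d_A(x_0)$. So the proof of
Theorem~\ref{t:1}, with \eqref{e:E0}, shows for all $x_0\in\ball_r(w)$ that
\[
d_{A\cap B}(x_0)\leq\|x_0-\ox\|\leq\frac{\sqrt{2E_0}}{1-\kappa}
\leq\frac{12}{1-\kappa}\max\{d_A(x_0),d_B(x_0)\}.
\]
This is \eqref{e:lin}. Kruger's theorem is more general, since it does not
assume superregularity.
\end{remark}

\begin{remark}[rate of convergence]\label{r:rate}
The square of the rate in \cite[Remark~4.4]{Phan16} is at least
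$1-\frac{1-\oth}{5\mu^2}$, with $\mu\geq1$ as in \eqref{e:lin}. In comparison,
\[
\Big(\frac{3+\oth}{4}\Big)^2\leq1-\frac{7(1-\oth)}{16}<1-\frac{1-\oth}{5\mu^2}.
\]
For two lines through the origin of $\RR^2$ at angle
$\varphi\in(0,\frac\pi2]$, we have $\oth=\cos\varphi$, and $T$ is $\oth$ times
a rotation (see \cite{BBNPW14}). The true rate is then $\oth$, so our gap
$1-\frac{3+\oth}{4}=\frac{1-\oth}{4}$ cannot in general be enlarged by a factor
greater than $4$. For these lines $\mu^2\geq2/(1-\oth)$, so the earlier formula
gives a gap of order at most $(1-\oth)^2$.

We have not optimized the radius $r$ or the dependence on $\ve$. When $\mu$ is
small, the refined bounds in \cite[Theorem~4.5]{Phan16} (for affine $A$) and in
\cite{DP18} may be better than ours.
\end{remark}

\begin{example}[two strips]
For $A=\menge{(\xi,\eta)\in\RR^2}{0\leq\eta\leq1}$ and
$B=\menge{(\xi,\eta)\in\RR^2}{0\leq\eta-\xi\leq1}$, the rate found in
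\cite[Example~5.1]{Phan16} is $\sqrt{(17+2\sqrt2)/20}\approx0.996$.
Lemma~\ref{l:key} applies with $\ve=0$, $\theta=\sqrt2/2$ and any $\delta$. It
gives the rate $(6+\sqrt2)/8\approx0.927$ from every starting point.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
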